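# What an Integer Programming Oracle Can Achieve in Network Revenue Management with Flexible Products

Claude

*Autonomous unpublished manuscript*

We study network revenue management problems in which the provider picks the route, or combination of resources, that serves each purchase. Checking whether the purchases can be routed is NP-complete, so the policy of Zhu and Topaloglu (2022) calls an integer programming solver. It earns a $1/(1+L)$ fraction of the optimal expected revenue, where $L$ is the largest number of resources in a route. We ask how much a polynomial-time policy can earn when each solver call counts as one step. Scale the fares to be at most one, let $T$ be the number of time periods, and let $\Lambda\ge 1/T$ bound the sum of the single-product purchase probabilities in a period. For any fixed $\epsilon>0$ and any fixed bound on the total variation of demand over time, we give a randomized policy that loses at most $\epsilon\Lambda T$ relative to the optimal policy. The loss does not depend on the number of resources, their capacities or $L$. The degree of the polynomial running time is very large. We also show that some restriction on variation is necessary. Without one, no such policy can guarantee a $(\log L)^3/\sqrt L$ fraction for large fixed $L$, unless $\mathsf{PSPACE}\subseteq\mathsf{BPP}^{\mathsf{NP}}$. Lastly, with bounded variation and a bounded number of routes per product, we extend our policy to periodic route assignments and show that delaying assignments by $o(T)$ periods is worth only $o(\Lambda T)$.

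## 1. Introduction

A flexible product is a promise that can be kept in several ways, such as a ticket without a fixed itinerary or a cleaning visit without a fixed hour. Zhu and Topaloglu (2022) identify two obstacles to selling such products optimally. One is static: deciding whether the accepted customers fit into the network is a packing problem. The other is dynamic: the value of a sale depends on a state with one coordinate for each product. They hand the first obstacle to an integer programming solver and address the second with value function approximations, obtaining a guarantee of $1/(1+L)$. As evidence that little more is possible, they point to the NP-hardness of approximating set packing.

This evidence does not apply to a policy that is allowed to solve integer programs, because such a policy solves set packing exactly. A basic question therefore remains. Once the static problem can be solved, how much revenue must be lost to the curse of dimensionality? We show that the answer depends on how demand changes over time.

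**Contributions.** We call a randomized policy an *oracle policy* if it runs in polynomial time when each call to an integer programming solver counts as one step.

Our main result, Theorem 4.1, concerns demand whose total variation over the selling horizon is bounded by a constant. Examples are stationary demand, linear trends and a fixed number of booking phases. For any fixed $\epsilon>0$, we give an oracle policy that loses at most $\epsilon\Lambda T$ relative to the optimal dynamic program. Under independent demand, $\Lambda\le 1$, so the loss is at most $\epsilon$ times the largest fare per period. Whenever the optimal revenue is at least a fixed fraction of $\Lambda T$, we obtain a $1-\epsilon$ guarantee. The network may grow with the horizon and have unit capacities. In fact, we only use that the feasible purchase vectors form a downward-closed set with membership in NP, so the theorem also covers feasibility checks based on scheduling or vehicle routing.

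The proof rests on a structural fact. The optimal policy may change its assortment after every sale. Nevertheless, after shuffling its sales at a suitable time scale, their conditional probabilities are nearly those of a policy that revises its plan a *constant* number of times. This constant does not depend on the size of the problem. Approximate imitation is not enough by itself, since one mistaken sale can force all customers to be rerouted and block many later sales. We handle this issue with a risk-seeking value function, which is insensitive to such mistakes and still lower bounds the revenue of an always feasible policy.

Our second result, Theorem 7.1, shows that arbitrary time variation changes the answer. For large fixed $L$, no oracle policy guarantees a $(\log L)^3/\sqrt L$ fraction of the optimal revenue unless $\mathsf{PSPACE}\subseteq\mathsf{BPP}^{\mathsf{NP}}$. This holds even when the feasibility check is trivial.

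Our third result, Theorem 6.1, treats route assignments made every $\kappa$ periods, under bounded variation and a bounded number of routes per product. We retain the $\epsilon\Lambda T$ loss for every $\kappa$. We also show that a delay of $o(T)$ periods gains only $o(\Lambda T)$ over immediate assignment, uniformly over all networks. This addresses the request of Zhu and Topaloglu (2022) for bounds on the benefit of delay, and agrees with the small benefit of short delays in their experiments.

These are results about computational complexity. The degree of the polynomial grows very quickly with $1/\epsilon$, and we do not propose the policy for direct implementation.

**Related Literature.** Gallego and Phillips (2004) introduce revenue management with flexible products. Ma et al. (2020) obtain the $1/(1+L)$ guarantee for inflexible products. Ma et al. (2024) show that it is tight against the fluid linear program when $L$ is a prime power, and improve it in special cases. Marinkovic et al. (2023) obtain $(1-e^{-L})/L$ for identically distributed arrivals. Without a solver, guarantees of order $1/L$ are the best possible unless $\mathsf{NP}\subseteq\mathsf{BPP}$; see Lee et al. (2024), who sharpen Hazan et al. (2006). Cetin et al. (2025) obtain $\epsilon T$ losses under general correlations by approximating a linear relaxation of the dynamic problem and then rounding. We approximate the integer problem itself.

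Papadimitriou et al. (2021), building on Condon et al. (1997), show that the optimal online matching policy is PSPACE-hard to approximate within some constant close to one. Braverman et al. (2024) and DeHaan and Pashkovich (2024) give related constant-factor hardness results, and Teng and Yang (2026) study the hardness of matching under random-order and identically distributed arrivals. We are not aware of an earlier PSPACE-hardness result for our problem with a factor that grows with $L$.

We borrow several techniques. Policies that adapt a constant number of times appear in stochastic knapsack problems, where the state has low dimension (Bhalgat et al. 2011). Our shuffling argument draws on entropy proofs of regularity lemmas (Tao 2006) and of de Finetti theorems (Gavalakis and Kontoyiannis 2021). Exponential utility in dynamic programming goes back to Howard and Matheson (1972), and our use of it is related to the potentials of Rubinstein (2016) and Etesami et al. (2020). We evaluate our approximations through the hashing methods of Stockmeyer (1983) and Goldwasser and Sipser (1986), nested as in the collapse of constant-round games (Babai and Moran 1988). Our reduction uses small-bias sets (Naor and Naor 1993), sparse graph products in the spirit of Alon et al. (1995), and a two-resource construction that also appears in Marinkovic et al. (2023).

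**Organization.** Section 2 states the model. Section 3 constructs the approximations, Section 4 gives the policy, and Section 5 proves its guarantee. Section 6 covers periodic route assignments, Section 7 gives the hardness results, and Section 8 concludes.

## 2. Problem Formulation

We use the model of Zhu and Topaloglu (2022). Resource $i\in\mathcal L$ has capacity $c_i$. Product $j\in\mathcal J=\{1,\ldots,N\}$ has fare $f_j\in[0,1]$ and a set of routes $\mathcal R_j$. A route consumes one unit from each of at most $L$ resources. When offered the assortment $S$ at period $t\in\{1,\ldots,T\}$, the customer buys product $j$ with probability $\phi_{jt}(S)$, independently of the past. This probability is zero for $j\notin S$. We assume substitutability, meaning that $\phi_{jt}(S)\ge\phi_{jt}(S')$ for $j\in S\subseteq S'$. We write $\phi_t(S)$ for the vector of purchase probabilities.

The state $x\in\mathbb Z_+^N$ counts purchases. It is *feasible* if every purchase can be given one of its routes without exceeding any capacity. Removing purchases preserves feasibility. Until Section 6, routes are assigned at the end of the horizon. Letting $e_j$ be the $j$-th unit vector, the optimal value functions satisfy $J_{T+1}=0$ and

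$$
J_t(x)=J_{t+1}(x)+\max_S\sum_{j\in S}\phi_{jt}(S)\big[f_j+J_{t+1}(x+e_j)-J_{t+1}(x)\big],\tag{1}
$$

where $S$ may only contain products $j$ for which $x+e_j$ is feasible. The function $J_{t+1}$ is nonincreasing. By substitutability, some optimal policy therefore offers only products for which the bracket lies in $(0,1]$.

We measure the size and the variation of demand by

$$
\Lambda=\max\Big\{\frac1T,\ \max_t\sum_j\phi_{jt}(\{j\})\Big\},\qquad
V=\frac1\Lambda\sum_{t<T}\max_S\|\phi_{t+1}(S)-\phi_t(S)\|_1 .
$$

Note that $J_1(0)\le\Lambda T$. Under independent demand, $\Lambda\le1$. Under a mixture of multinomial logit models in which each customer type declines the full assortment with probability at least $P_0$, we have $\Lambda\le1/P_0$. Demand that changes $g$ times has $V\le2g$, and demand that is linear in $t$ has $V\le2$.

The input lists the products, routes and periods, and includes a Boolean circuit that computes the rational numbers $\phi_{jt}(S)$. Logarithms are natural unless indicated otherwise.

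## 3. Value Function Approximations

Fix $\epsilon\in(0,1)$ and $v\ge1$, and assume that $V\le v$. Choose $\theta\le\epsilon/14$ such that $1/\theta$ is an integer. Choose an integer $r$ with $(1+\log r)/r\le\theta^6/36$, and set

$$
M=16/\theta^6,\qquad K=r^M,\qquad G=\lceil v/\theta\rceil .
$$

These constants depend only on $\epsilon$ and $v$. If $T<GK/\theta$, then (1) has polynomially many reachable states, and we solve it exactly, using the solver for each maximization. We assume from now on that $T\ge GK/\theta$.

Let $\ell=\lfloor T/(GK)\rfloor$ and $\bar T=GK\ell$. We divide the first $\bar T$ periods into $G$ *segments*, each consisting of $K$ *blocks* of $\ell$ periods. We define a frozen demand model $\bar\phi$ as follows. Within a segment, $\bar\phi_t$ is the choice model of the first period of the segment, rounded down to multiples of $\theta/(NT)$. After period $\bar T$, it is zero. This model is substitutable. Letting $\mathrm{err}_t=\max_S\|\phi_t(S)-\bar\phi_t(S)\|_1$, we have

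$$
\sum_t\mathrm{err}_t\ \le\ \frac TG\,v\Lambda+\theta+GK\Lambda\ \le\ 3\theta\Lambda T.\tag{2}
$$

A *plan* $h$ is a list of $(N+1)/\theta^3$ assortments. Let $q_t(h)$ be the average of $\bar\phi_t(S)$ over this list, and let $\mathcal Q_t$ be the convex hull of all vectors $\bar\phi_t(S)$. Every point of $\mathcal Q_t$ is within $\ell_1$ distance $\theta^3\Lambda$ of some $q_t(h)$. To see this, write the point as a mixture of $N+1$ assortments, round the weights down, and fill the rest of the list with the empty assortment.

Our approximation allows the plan to change only between blocks. Let $Z_{\bar T+1}(x,h)$ be one if $x$ is feasible and zero otherwise. For $t=\bar T,\ldots,1$, define

$$
W_t(x,h)=\begin{cases}\max_{h'}Z_{t+1}(x,h')&\text{if period $t$ ends a block,}\\ Z_{t+1}(x,h)&\text{otherwise,}\end{cases}
$$

$$
Z_t(x,h)=W_t(x,h)+(1-\theta)\sum_jq_{jt}(h)\big[(1+\theta f_j)\,W_t(x+e_j,h)-W_t(x,h)\big].\tag{3}
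$$

In words, we follow the plan without checking feasibility and discard each purchase with probability $\theta$. Every remaining purchase multiplies the payoff by $1+\theta f_j$, and the payoff is zero if the final state is infeasible. By induction, $Z_t$ and $W_t$ are nonincreasing in $x$ and are positive exactly at feasible states. Our approximations are

$$
\hat J_t(x,h)=\tfrac1\theta\log Z_t(x,h),\qquad \hat J_t^+(x,h)=\tfrac1\theta\log W_t(x,h),\qquad \hat J_t(x)=\max_h\hat J_t(x,h).
$$

Because of the logarithm, a plan can have a high value even if it ends in a feasible state with exponentially small probability.

Recursion (3) alternates between maximizing and summing only $GK$ times, which lets us evaluate it with a solver. We say that a Boolean circuit $C$ with nonnegative integer output *represents* a function $g$ if $g(u)=\max_wC(u,w)$. We call $w$ a witness. We can evaluate such a function, or maximize it over some of its arguments, through an integer program with one binary variable per input bit and gate. The next lemma is a form of approximate counting by hashing. We prove it in Appendix A.

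**Lemma 3.1 (Summation)** *Let $C$ represent $g(u,y)$ and let $\eta,\beta\in(0,1)$. In time polynomial in $|C|$, $1/\eta$ and $\log(1/\beta)$, we can draw a circuit that, with probability at least $1-\beta$, represents a function within a factor $1\pm\eta$ of $\sum_yg(u,y)$ for all $u$ simultaneously.*

The function $Z_{\bar T+1}$ has a representation whose witness is a route assignment. Maximizing over $h'$ only adds $h'$ to the witness. If period $t$ lies in a block that ends at $t'$, then $Z_t$ and $W_t$ are sums over the purchase sequences in the rest of this block. Each term is a nonnegative weight, computable in polynomial time, times $\max_{h'}Z_{t'+1}(\cdot,h')$ at the resulting state. After clearing a common denominator, Lemma 3.1 applies.

Set $\xi=\theta/(6T)$. We apply the lemma backward through the blocks with $\eta=\theta\xi/(2GK)$ and $\beta=\theta/(2T)$. There are at most $2T$ applications, nested to the constant depth $GK$, so all circuits have polynomial size. We obtain functions $\tilde Z_t$ and $\tilde W_t$. With probability at least $1-\theta$, they are within a factor $e^{\pm\theta\xi}$ of $Z_t$ and $W_t$ at all reachable arguments. In this case, we say that the construction *succeeds*.

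## 4. Approximate Policy

The policy first constructs $\tilde Z_t$ and $\tilde W_t$. At period $t\le\bar T$ in state $x$, it takes three steps.

- If $t$ starts a block, choose a plan $h$ that maximizes $\tilde Z_t(x,h)$. Otherwise, keep the current plan.
- Draw an assortment $S$ uniformly from the plan.
- Offer the products $j\in S$ for which $x+e_j$ is feasible and $(1+\theta f_j)\,\tilde W_t(x+e_j,h)>\tilde W_t(x,h)$.

It offers nothing after period $\bar T$. This is an oracle policy, and it remains feasible whether or not the construction succeeds.

**Theorem 4.1 (Performance Guarantee)** *Fix $\epsilon\in(0,1)$ and $v\ge1$. On every instance with $V\le v$, the approximate policy has total expected revenue at least $J_1(0)-\epsilon\Lambda T$.*

On instances with $J_1(0)\ge\rho\Lambda T$ for a fixed $\rho>0$, running the policy with accuracy $\epsilon\rho$ gives a $1-\epsilon$ guarantee. We can verify this condition through the fluid linear program, since Zhu and Topaloglu (2022) prove that $J_1(0)$ is at least its value divided by $1+L$. For example, consider independent demand with one request per period and fares of at least $f_{\min}$. If expected demand can be routed with a load factor of at most $\alpha\ge1$ on every resource, then the fluid value is at least $f_{\min}T/\alpha$, so we can take $\rho=f_{\min}/(\alpha(1+L))$.

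The proof of Theorem 4.1 has two parts. We show that the policy earns nearly $\hat J_1(0)$, and then that $\hat J_1(0)$ is nearly as large as $J_1(0)$.

## 5. Performance Guarantee

At a feasible state, define the net contribution of product $j$ as

$$
\Delta_j=\tfrac1\theta\log(1+\theta f_j)+\hat J_t^+(x+e_j,h)-\hat J_t^+(x,h)\ \in[-\infty,1].
$$

The first term lies between $f_j-\theta/2$ and $f_j$. Recursion (3) becomes

$$
\hat J_t(x,h)-\hat J_t^+(x,h)=\Gamma(q_t(h),\Delta),\qquad
\Gamma(q,\Delta)=\frac1\theta\log\Big(1+(1-\theta)\sum_jq_j(e^{\theta\Delta_j}-1)\Big).\tag{4}
$$

The next lemma bounds $\Gamma$ from both sides. It is important that its lower bound does not depend on how negative the contributions are.

**Lemma 5.1 (One-Period Bounds)** *Let $p,q\in\mathbb R_+^N$ each sum to at most one. Let $\Delta\in[-\infty,1]^N$ be finite wherever $p_j>0$. Then*

$$
\sum_{j:p_j>0}p_j\Delta_j-\theta\|p\|_1-\frac2{\theta^2}\|p-q\|_1\ \le\ \Gamma(q,\Delta)\ \le\ \sum_jq_j[\Delta_j]^+ .
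$$

*Proof:* By convexity, $e^{\theta\Delta_j}-1\le(e^\theta-1)[\Delta_j]^+$. The upper bound follows from $(1-\theta)(e^\theta-1)\le\theta$ and $\log(1+z)\le z$.

For the lower bound, let $a_j=(1-\theta)q_j$ and $b_j=(1-\theta)\min\{p_j,q_j\}$. Let $a_0=1-\sum_ja_j\ge\theta$ and $b_0=1-\sum_jb_j$. Jensen's inequality with the weights $b_0,\ldots,b_N$, together with $a_j\ge b_j$ for $j\ge1$, gives

$$
\theta\,\Gamma=\log\Big(a_0+\sum_ja_je^{\theta\Delta_j}\Big)\ \ge\ \theta\sum_{j\ge1:\,b_j>0}b_j\Delta_j-b_0\log\frac{b_0}{a_0}.
$$

The subtracted term is at most $(b_0-a_0)/a_0\le\|p-q\|_1/\theta$. Since $\Delta_j\le1$ and $b_j\le p_j$, replacing $b_j$ with $p_j$ increases $\sum_jb_j\Delta_j$ by at most $\sum_j(p_j-b_j)\le\theta\|p\|_1+\|p-q\|_1$. ∎

**Proposition 5.2 (Revenue of the Policy)** *If the construction succeeds, then the expected revenue of the approximate policy is at least $\hat J_1(0)-4\theta\Lambda T$.*

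*Proof:* Let $x_t$ and $h_t$ be the state and the plan at period $t$. Define $\tilde\Delta_j$ as $\Delta_j$, using $\tilde W_t$ in place of $W_t$. If $x_t+e_j$ is feasible, then $|\tilde\Delta_j-\Delta_j|\le2\xi$. Otherwise, both are $-\infty$. Having drawn $S$, the policy offers $S'=\{j\in S:\tilde\Delta_j>0\}$. By substitutability,

$$
\sum_{j\in S'}\phi_{jt}(S')\Delta_j\ \ge\ \sum_j\phi_{jt}(S)[\tilde\Delta_j]^+-2\xi\ \ge\ \sum_j\bar\phi_{jt}(S)[\Delta_j]^+-\mathrm{err}_t-4\xi .
$$

We average over $S$ and use (4) with the upper bound in Lemma 5.1. Conditional on the history,

$$
\mathbb E\big[\text{revenue at }t+\hat J_t^+(x_{t+1},h_t)\big]\ \ge\ \hat J_t(x_t,h_t)-\mathrm{err}_t-4\xi .
$$

Each newly chosen plan maximizes $\hat J_t(x_t,\cdot)$ to within $2\xi$, and the final state has value zero. Summing over $t$, the expected revenue is at least $\hat J_1(0)-\sum_t\mathrm{err}_t-6\xi T$. The result follows from (2) and $\Lambda T\ge1$. ∎

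The next lemma is the structural step. It concerns the $n=K\ell$ periods of one segment. We record the outcome of a period as $e_j$ for a sale of product $j$ and as $0$ for no sale. We write $Y_{<t}$ for $(Y_1,\ldots,Y_{t-1})$.

**Lemma 5.3 (Rearrangement)** *Let $\lambda\in\mathbb R_+^N$ satisfy $\|\lambda\|_1\le\Lambda$. Let $\mathcal Q$ be a convex set that contains $0$ and whose points satisfy $0\le q\le\lambda$. Let $X_1,\ldots,X_n$ be random outcomes with two properties.*

*(i) The probability of any outcome sequence is at most the product of $\lambda_j$ over its sales.*

*(ii) If $u$ is zero or the end of a block and $t>u$, then $\mathbb E[X_t\mid X_1,\ldots,X_u]\in\mathcal Q$.*

*Then there exist a random rearrangement $Y$ of $X$ and vectors $q_t\in\mathcal Q$, constant on each block and determined by the entries of $Y$ before that block, such that $p_t=\mathbb E[Y_t\mid Y_{<t}]$ satisfies $\mathbb E\|p_t\|_1\le\Lambda$ and*

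$$
\sum_t\mathbb E\|p_t-q_t\|_1\le\theta^3\Lambda n .
$$

*Proof:* We choose a time scale, compare $p_t$ with an average of the upcoming outcomes, and show that this average moves slowly.

*Step 1: Choosing the scale.* For $s=0,\ldots,M$, divide the segment into $r^s$ equal intervals and shuffle $X$ uniformly and independently within each one. Let $P_s$ be the law of the result. By (ii) with $u=0$, every shuffled outcome has expected $\ell_1$ norm at most $\Lambda$.

Let $\nu$ be the law of $n$ independent outcomes, each equal to $e_j$ with probability $\lambda_j/(1+\|\lambda\|_1)$ and to $0$ otherwise. The bound in (i) is invariant under permutations, so $P_s\le(1+\Lambda)^n\nu$. Thus the relative entropy satisfies $0\le\mathrm{KL}(P_s\|\nu)\le\Lambda n$, and there is an $s\ge1$ with

$$
\mathrm{KL}(P_s\|\nu)-\mathrm{KL}(P_{s-1}\|\nu)\le\Lambda n/M.\tag{5}
$$

Let $Y$ be the shuffle at level $s$. We call the intervals at level $s$ *fine* and those at level $s-1$ *coarse*. Let $C$ list the multiset of outcomes in each coarse interval. It has the same law under $P_s$ and $P_{s-1}$, and the ratio $P_{s-1}/\nu$ is a function of $C$. Therefore the left side of (5) equals $\mathrm{KL}(P_s\|P_{s-1})$.

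*Step 2: The remaining average.* Let $\bar Y_t$ be the average of the outcomes from period $t$ to the end of its coarse interval, and let $m_t=\mathbb E[\bar Y_t\mid Y_{<t}]$. We identify the law of an outcome with its mean. Under $P_{s-1}$, given $C$ and the earlier outcomes, the next outcome is a uniform draw from those remaining in the coarse interval, so its law is $\bar Y_t$. The chain rule and joint convexity of relative entropy give

$$
\frac{\Lambda n}M\ \ge\ \sum_t\mathbb E\,\mathrm{KL}\big(\mathbb E[Y_t\mid C,Y_{<t}]\,\big\|\,\bar Y_t\big)\ \ge\ \sum_t\mathbb E\,\mathrm{KL}(p_t\|m_t).
$$

Since $\mathrm{KL}(p\|m)\ge\sum_j(\sqrt{p_j}-\sqrt{m_j})^2$, the Cauchy–Schwarz inequality yields $\|p-m\|_1^2\le2(\|p\|_1+\|m\|_1)\,\mathrm{KL}(p\|m)$. Both $p_t$ and $m_t$ have expected norm at most $\Lambda$. Applying the Cauchy–Schwarz inequality again,

$$
\sum_t\mathbb E\|p_t-m_t\|_1\le2\Lambda n/\sqrt M.\tag{6}
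$$

*Step 3: Slow movement.* Fix a coarse interval and number its fine intervals $b=1,\ldots,r$. Let $A_b$ be the average outcome over the fine intervals $b+1,\ldots,r$, with $A_r=0$. For $t$ in interval $b$, let $a_t=\mathbb E[A_b\mid Y_{<t}]$. Let $q^b$ and $\bar q^b$ be the conditional expectations of $A_b$ given the entries of $Y$ before interval $b$ and through interval $b$, respectively.

The entries of $Y$ through interval $b$ depend only on the corresponding entries of $X$ and on the shuffles of these intervals. By (ii) and convexity, the conditional mean of any outcome in a later interval lies in $\mathcal Q$. Hence $a_t,q^b,\bar q^b\in\mathcal Q$. We set $q_t=q^b$. Each block lies in one fine interval, so $q_t$ has the required form.

Let $H=1+\log r$. The vector $\bar Y_t$ is a mixture of $A_b$ and the remaining outcomes of interval $b$, with weight at most $1/(r-b+1)$ on the latter. Thus $\mathbb E\|m_t-a_t\|_1\le2\Lambda/(r-b+1)$. Summing over all periods,

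$$
\sum_t\mathbb E\|m_t-a_t\|_1\le2\Lambda nH/r.\tag{7}
$$

Next, use the norm $\|z\|^2=\sum_{j:\lambda_j>0}z_j^2/\lambda_j$. On vectors supported where $\lambda$ is positive, $\|z\|_1^2\le\Lambda\|z\|^2$. Also, $\|q\|^2\le\Lambda$ for $q\in\mathcal Q$. Within interval $b$, the vectors $a_t$ form a martingale from $q^b$ to $\bar q^b$, so

$$
\mathbb E\|a_t-q^b\|^2\le\mathbb E\|\bar q^b\|^2-\mathbb E\|q^b\|^2 .
$$

For $b<r$, the vector $\bar q^b$ is a mixture of $q^{b+1}$ and the conditional mean of the average over interval $b+1$. The latter lies in $\mathcal Q$ and has weight $1/(r-b)$. By convexity, $\|\bar q^b\|^2\le\|q^{b+1}\|^2+\Lambda/(r-b)$. Since $q^r=\bar q^r=0$, the right sides of the last display telescope over $b$ to at most $\Lambda H$. The average of $\mathbb E\|a_t-q_t\|_1^2$ over the periods is therefore at most $\Lambda^2H/r$, which gives

$$
\sum_t\mathbb E\|a_t-q_t\|_1\le\Lambda n\sqrt{H/r}.\tag{8}
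$$

Adding (6)–(8), the total is at most $\Lambda n\,(2/\sqrt M+3\sqrt{H/r})\le\theta^3\Lambda n$. ∎

Revenue and feasibility do not depend on the order of sales. We can therefore evaluate our approximation along the rearranged sales of an optimal policy.

**Proposition 5.4 (Accuracy of the Approximation)** *We have $\hat J_1(0)\ge J_1(0)-9\theta\Lambda T$.*

*Proof:* Let $\bar J_t$ be the optimal value functions of the frozen model. Run the optimal policy of (1) in the frozen model. The brackets of its offered products lie in $(0,1]$, so it misses (1) by at most $\mathrm{err}_t$ at period $t$. By (2), $\bar J_1(0)\ge J_1(0)-3\theta\Lambda T$.

Fix a segment with periods $a,\ldots,a+n-1$ and a feasible starting state $x$. Let $X$ be the outcomes of an optimal policy for the frozen model over this segment. Lemma 5.3 applies with $\lambda_j=\bar\phi_{ja}(\{j\})$ and $\mathcal Q=\mathcal Q_a$, where (i) follows from substitutability. Choose plans $h_t$, constant on blocks and determined by $q_t$, with $\|q_t(h_t)-q_t\|_1\le\theta^3\Lambda$.

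Let $x_t$ be the state reached before period $t$ along the rearrangement $Y$. It is feasible, being at most $x+\sum_tX_t$. In particular, $\Delta_j$ is finite wherever $p_{jt}>0$. By (4) and the lower bound in Lemma 5.1,

$$
\hat J_t(x_t,h_t)\ \ge\ \mathbb E\big[f\cdot Y_t+\hat J_t^+(x_{t+1},h_t)\,\big|\,Y_{<t}\big]-\tfrac32\theta\|p_t\|_1-\frac2{\theta^2}\|p_t-q_t(h_t)\|_1 .
$$

Plans change only between blocks, so $\hat J_t^+(x_{t+1},h_t)\ge\hat J_{t+1}(x_{t+1},h_{t+1})$. At the end of the segment, $\hat J_t^+(x_{t+1},h_t)=\hat J_{t+1}(x_{t+1})$. The expected errors sum to at most $(\frac32\theta+4\theta)\Lambda n$. Since $\sum_tY_t=\sum_tX_t$, we get

$$
\hat J_a(x)\ \ge\ \mathbb E\Big[f\cdot\sum_tX_t+\hat J_{a+n}\Big(x+\sum_tX_t\Big)\Big]-6\theta\Lambda n .
$$

The function $\bar J$ satisfies the same relation with equality and no error. Backward induction over the segments gives $\hat J_1(0)\ge\bar J_1(0)-6\theta\Lambda T$. ∎

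**Proof of Theorem 4.1:** If the construction succeeds, then Propositions 5.2 and 5.4 give an expected revenue of at least $J_1(0)-13\theta\Lambda T$. It fails with probability at most $\theta$, which costs at most $\theta J_1(0)\le\theta\Lambda T$. The result follows since $14\theta\le\epsilon$. ∎

## 6. Periodic Route Assignments

Suppose that all pending purchases receive irrevocable routes at the end of periods $\kappa,2\kappa,\ldots$ and at the end of the horizon. Let $\mathsf{OPT}^\kappa$ be the optimal expected revenue. Immediate assignment corresponds to $\kappa=1$.

**Theorem 6.1 (Periodic Assignments and Short Delays)** *Fix $\epsilon\in(0,1)$, $v\ge1$ and $R\ge1$. Consider instances with $V\le v$ and at most $R$ routes per product.*

*(a) For every $\kappa$, an oracle policy earns at least $\mathsf{OPT}^\kappa-\epsilon\Lambda T$.*

*(b) There is a $\delta>0$, depending only on $\epsilon$, $v$ and $R$, such that $\mathsf{OPT}^\kappa\le\mathsf{OPT}^1+\epsilon\Lambda T$ whenever $\kappa\le\delta T$.*

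*Proof:* Choose the constants of Section 3 with $\theta\le\epsilon/(14R)$, and let $\delta=\theta/(GK)$. The optimal continuation value remains nonincreasing in the pending purchases, so freezing demand costs at most $\sum_t\mathrm{err}_t$, as before.

First, suppose that $\kappa\le\delta T$. Use blocks of length $\kappa\lfloor T/(\kappa GK)\rfloor$. At most $\theta T$ periods are left over, so the final bound in (2) still holds. We apply Sections 3 and 4 with product-route pairs in place of products. A state counts pairs and is feasible if their routes respect the capacities. Each entry of a plan is an assortment together with one route for each of its products. The resulting policy assigns routes immediately. The set $\mathcal Q_t$ now consists of all nonnegative vectors on pairs whose sums over routes lie in the original $\mathcal Q_t$, because we can randomize the routes independently of the assortment.

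In Proposition 5.4, let $X_t$ record the product sold by an optimal $\kappa$-periodic policy for the frozen model, along with the route that this purchase eventually receives. Give the pair $(j,p)$ the weight $\lambda_j$, so that the weights sum to at most $R\Lambda$. Property (i) holds because a sequence of pairs is no more likely than its sequence of products. Property (ii) holds because every block ends with a route assignment, so the pairs up to that time are determined by the purchases up to that time. Section 5 now applies with $R\Lambda$ in place of $\Lambda$. Our immediate policy earns at least $\mathsf{OPT}^\kappa-14\theta R\Lambda T$. This proves (b), as well as (a) for these $\kappa$.

Second, suppose that $\kappa>\delta T$, so that there are at most $1/\delta+1$ windows between assignments. If $T<GK(1/\delta+1)/\theta$, then we solve the dynamic program exactly. Otherwise, we give each window its own $G$ segments of $K$ blocks and stay idle in its leftover periods. At most $\theta T$ periods are idle and no segment is longer than $T/G$, so the final bound in (2) holds again.

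The state now records both the pending purchases and the routes already assigned. At the last block of a window, $W_t$ maximizes over the assignment of the pending purchases as well as over the next plan, and the policy makes these two choices jointly. The assignment becomes part of the witness, the nesting depth stays constant, and $W_t$ stays nonincreasing. Proposition 5.2 is unchanged. In Proposition 5.4, rearrangement preserves the state at the end of each segment, so the new maximization can copy the assignment of the optimal policy. This proves (a). ∎

## 7. Limits on Performance Guarantees

The solver cannot be removed from Theorem 4.1, even for $\epsilon=1/2$. Given a set packing instance, create one product with unit fare whose routes are the sets, and let every customer request it. With unit capacities, we have $\Lambda=1$ and $V=0$. When $T$ equals the optimal packing size, a policy with loss at most $T/2$ finds a packing of half this size in expectation. Trying every $T$ would give a constant-factor approximation. However, Lee et al. (2024) show that, for large $L$, packing sets of size $L$ cannot be approximated within a factor $L/13$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

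The next theorem shows that the bound on variation cannot be removed either.

**Theorem 7.1 (Hardness under Arbitrary Variation)** *For every sufficiently large fixed $L$, if an oracle policy earns at least a $(\log L)^3/\sqrt L$ fraction of the optimal expected revenue on all instances whose routes have at most $L$ resources, then $\mathsf{PSPACE}\subseteq\mathsf{BPP}^{\mathsf{NP}}$. This holds even with unit fares, unit capacities, one route per product and $\Lambda$ bounded by a function of $L$.*

The inclusion would collapse the polynomial hierarchy. We prove the theorem in Appendix B by amplifying the constant gap of stochastic satisfiability. The difficulty is that a policy aiming for a small fraction of the revenue can reject almost all customers, including those whose random types represent coin flips. We assign each coin flip to a committee of customers and extract nearly unbiased bits as long as a single member is accepted. We then nest this construction so that each level costs a constant fraction of the revenue.

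## 8. Conclusions

Under bounded variation in demand, network revenue management with flexible products reduces to polynomially many integer programs, up to a loss of $\epsilon\Lambda T$ for any fixed $\epsilon$. Under arbitrary variation, a factor of nearly $\sqrt L$ remains out of reach even with a solver, unless the polynomial hierarchy collapses. We do not close the gap between this factor and $1+L$. It also remains open whether a multiplicative $1-\epsilon$ guarantee is possible under stationary independent demand with fixed $L$ and unrestricted fares and loads. Lastly, it would be useful to know whether recursion (3) with a few blocks and a cheaper estimator performs well in practice.

# Electronic Companion

## Appendix A: Summation through Hashing

**Proof of Lemma 3.1:** Let $\Omega_u=\{(y,k):1\le k\le g(u,y)\}$, encoded as a subset of $\{0,1\}^m$. The desired sum is $|\Omega_u|$. Let $\tau=\lceil8/\eta^2\rceil$.

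For each $b=0,\ldots,m$, draw an odd number of independent uniform affine maps from $\mathbb F_2^m$ to $\mathbb F_2^b$. Let $N_b(u)$ be the median, over these maps, of the number of points of $\Omega_u$ sent to zero. By pairwise independence, each count has mean $\mu_b=|\Omega_u|/2^b$ and variance at most $\mu_b$. It is therefore within $2\sqrt{\mu_b}$ of $\mu_b$ with probability at least $3/4$. Using $O(|C|+\log(1/\beta))$ maps for each $b$, Hoeffding's inequality and a union bound show that, with probability at least $1-\beta$, we have $|N_b(u)-\mu_b|\le2\sqrt{\mu_b}$ for all $u$ and $b$. We assume this event and define

$$
\tilde g(u)=\max\big\{2^b\min\{N_b(u),4\tau\}\ :\ b=0\text{ or }N_b(u)\ge\tau\big\}.
$$

The term for $b=0$ is $\min\{|\Omega_u|,4\tau\}$. If $N_b(u)\ge\tau$, then $\mu_b\ge\tau/2$, so $N_b(u)\le(1+\eta)\mu_b$. Hence $\tilde g(u)\le(1+\eta)|\Omega_u|$.

If $|\Omega_u|\le4\tau$, then the term for $b=0$ is exact. Otherwise, some $b$ has $2\tau\le\mu_b\le4\tau$, and then $N_b(u)\ge(1-\eta/2)\mu_b\ge\tau$. In both cases, $\tilde g(u)\ge(1-\eta)|\Omega_u|$.

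To represent $\tilde g$, let the witness list up to $4\tau$ triples $(y,k,w)$ for each map. The circuit counts the distinct pairs $(y,k)$ that the map sends to zero and that satisfy $1\le k\le C(u,y,w)$. It then evaluates the formula for $\tilde g$ with these counts. The formula is nondecreasing in the counts, and the best witness attains the true counts capped at $4\tau$. Thus the maximum output is $\tilde g(u)$. ∎

## Appendix B: Hardness under Arbitrary Variation

**Stochastic Satisfiability:** A formula has $m$ clauses of at most three literals. Its variables are set in a given order. A *chosen* variable is set by a player who sees the earlier values, and a *random* variable is set by a fair coin. Let $\mathrm{val}$ be the largest achievable expected fraction of satisfied clauses.

Papadimitriou et al. (2021, Lemma 3.1) give constants $k$ and $\alpha<1$ such that approximating $\mathrm{val}$ within a factor $\alpha$ is PSPACE-hard when each variable occurs in at most $k$ clauses. Since $\mathrm{val}\ge1/2$, there is a constant $\gamma>0$ such that it suffices to distinguish $\mathrm{val}\ge c$ from $\mathrm{val}\le c-4\gamma$ for any given $c\in[0,1]$. After deleting unused variables, there are at most $3m$ variables.

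**Labeling Problems:** Customers arrive in a fixed order and reveal independent types. We either reject a customer or accept her with a label from a list that depends on her type. A label includes the type. A *link* between two customers requires that, if both are accepted, a given Boolean function of the first label equals a given Boolean function of the second. Let $u(H)$ be the largest expected fraction of customers that we can accept in a labeling problem $H$.

A labeling problem is an instance of our model. Create a unit-fare product for each customer and label. A customer buys the first offered product, in a fixed order, among those that belong to her and match her type. These choices are substitutable. For each link, create two resources with unit capacity, numbered $0$ and $1$. When her Boolean function has value $b$, the first customer uses resource $b$ and the second uses resource $1-b$. They conflict exactly when the link is violated.

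An assortment specifies a label or a rejection for each type. The types of rejected customers do not affect the future, so the two problems have the same optimal value. The size of a route is the number of links of its customer.

**Parameters:** Fix $\sigma\le\gamma/(7(k+1))$ with $1/\sigma$ an integer, and let $\beta=(\gamma/(3k))^2$. For a large integer $d$, set

$$
\mu=\lceil\log_2(d/\beta)\rceil,\quad B=\lceil2d\mu/\beta^2\rceil,\quad w=\lceil\tfrac4\sigma\log(ed)\rceil,\quad I=\lceil\tfrac1\sigma\log d\rceil,\quad D=\lceil4Iw/\gamma^2\rceil .
$$

For large $d$, we have $B\ge D$. There exist distinct nonzero vectors $a_1,\ldots,a_B\in\mathbb F_2^{d\mu}$ with

$$
\frac1B\sum_s(-1)^{\langle a_s,y\rangle}\le\beta\qquad\text{for all }y\ne0.\tag{9}
$$

Indeed, random vectors violate (9) at a given $y$ with probability at most $e^{-d\mu}$, and are distinct and nonzero with high probability. Since $d$ is constant, we can find such vectors by enumeration.

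**The Gadget:** A gadget encodes $B$ plays of the satisfiability game. It consists of *roles*, each held by $d$ customers called its members. Each variable has a variable role, which is preceded by a source role if the variable is random. These roles arrive in the order of the variables and are followed by $m$ checker roles. There are at most $7m$ roles.

- Each member of a source role has a uniform type in $\mathbb F_2^\mu$.
- For a chosen variable, a label of the variable role gives its values in the $B$ plays. For a random variable, a label is a vector $y\in\mathbb F_2^{d\mu}$, and the value in play $s$ is $\langle a_s,y\rangle$. Links require any two members of a variable role to have equal labels. For a random variable, links also require the $i$-th piece of $\mu$ bits in each member's label to equal the type of the $i$-th source member.
- Draw $D$ independent uniform permutations $\pi_1,\ldots,\pi_D$ of the clauses. Checker role $i$ examines clauses $\pi_1(i),\ldots,\pi_D(i)$. A label gives values to their variables in all plays. It is allowed if it satisfies at least a $c-\gamma$ fraction of the $DB$ clause-play pairs. Links require agreement with every member of the corresponding variable roles.

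Each member has $O(dBD)$ links. A role is *filled* if at least one of its members is accepted.

**Lemma B.1 (Unfilled Roles)** *If $\mathrm{val}\le c-4\gamma$, then under any policy, the expected fraction of unfilled roles in a gadget is at least $2\sigma$. This remains true inside a larger labeling problem in which the roles arrive in order and the source types are fresh independent draws.*

*Proof:* We define $B$ plays as follows. If all roles of a variable are filled, then its values come from the common label of the accepted members of its variable role. Otherwise, its values are fresh fair coins.

Consider a random variable and condition on the history before its source role. Let $\omega(y)$ be the probability that both of its roles are filled and the common label is $y$. This event requires some piece of $y$ to equal the corresponding source type, so $\omega(y)\le d2^{-\mu}\le\beta$. The bias in play $s$, meaning the probability of zero minus the probability of one, is $b_s=\sum_y\omega(y)(-1)^{\langle a_s,y\rangle}$. Expanding the square and using (9),

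$$
\frac1B\sum_sb_s^2\le\sum_y\omega(y)^2+\beta\le2\beta .
$$

In each play, track the optimal expected fraction of satisfied clauses given the values set so far. Setting a chosen variable cannot increase this quantity. Flipping one value changes it by at most $k/m$, so setting a random variable increases it in expectation by at most $|b_s|k/(2m)$. The fraction $\mathrm{Sat}$ of all clause-play pairs that are satisfied therefore obeys

$$
\mathbb E\,\mathrm{Sat}\le\mathrm{val}+\tfrac32k\sqrt{2\beta}\le c-3\gamma .
$$

Let $U$ be the number of unfilled roles. At most $kU$ clauses contain a variable with an unfilled role. For a filled checker, at least a $c-\gamma$ fraction of its pairs are satisfied or involve such a clause. Each clause is examined exactly $D$ times, and at most $U$ checkers are unfilled. Averaging over the checkers gives $c-\gamma\le\mathrm{Sat}+(k+1)U/m$. Hence $\mathbb EU\ge2\gamma m/(k+1)\ge2\sigma\cdot7m$. ∎

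**Amplification:** Given a labeling problem $H$ with $n$ customers, we construct a random problem $H'$. It has one *stage* for each role, in the order of the roles. A stage consists of $d^2$ consecutive independent copies of $H$, so it has $d^2n$ positions.

Draw $w$ independent uniform partitions of the positions into numbered groups of size $d$, and create one gadget for each group. The members of a role in this gadget are the customers who occupy the positions of the group in the stage of that role. Thus each customer belongs to one copy of $H$ and to $w$ gadgets. Her type and label have one component for each, and she is subject to all of their links.

**Lemma B.2 (Amplification)** *If $\mathrm{val}\ge c$, then $\mathbb E\,u(H')\ge u(H)-1/(2I)$. If $\mathrm{val}\le c-4\gamma$, then $\mathbb E\,u(H')\le(1-\sigma)\,u(H)+O(1/d)$.*

*Proof:* Suppose that $\mathrm{val}\ge c$. In every gadget, let each $y$ be the concatenation of the source types, and follow an optimal satisfiability strategy in every play. The vectors $a_s$ are distinct and nonzero, so the plays are pairwise independent. Over the plays and the permutations, the fraction of satisfied pairs of a checker has mean $\mathrm{val}$ and variance at most $1/D+1/B$. By Chebyshev's inequality, its label is disallowed with probability at most $2/(D\gamma^2)$.

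Run an optimal policy in each copy of $H$. Additionally reject a customer if one of her checker labels is disallowed, letting the policy of her copy continue as though she had been accepted. All links hold, and the expected fraction lost is at most $2w/(D\gamma^2)\le1/(2I)$.

Now suppose that $\mathrm{val}\le c-4\gamma$. Let $\delta=4/(\sigma d)$ and $a=\delta d^2n$. We claim that, with probability at least $1-1/d$, every set of $a$ positions meets all but a $\sigma$ fraction of the groups. There are at most $(e/\delta)^a\le e^{\sigma wa/4}$ such sets, and $2^{wdn}\le e^{\sigma wa/4}$ collections of groups. If a collection contains a fraction $s_i$ of the $i$-th partition, then a fixed set avoids it with probability at most $\prod_i(1-s_i)^a$. This is at most $e^{-\sigma wa}$ when $\sum_is_i\ge\sigma w$. The union bound is $e^{-\sigma wa/2}\le1/d$, which proves the claim. We fix partitions with this property.

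Write $u=u(H)$ and consider any policy. In a given stage, let $A$ be the fraction of accepted customers, and let $F$ be the fraction of gadgets in which the role of this stage is unfilled. If $A\ge\delta$, then $F\le\sigma$. In either case,

$$
A\le u\,(1+\sigma-F)+[A-u]^++\delta .
$$

Given the past, the accepted fraction in each copy of $H$ has mean at most $u$, since the gadget types act only as independent randomness for that copy. Thus $A-u$ is at most an average of $d^2$ martingale differences bounded by one, which gives $\mathbb E[A-u]^+\le1/d$. By Lemma B.1, the average of $\mathbb EF$ over the stages is at least $2\sigma$. Averaging the display over the stages yields $u(H')\le(1-\sigma)u+1/d+\delta$. The exceptional partitions add at most $1/d$. ∎

**Proof of Theorem 7.1:** Start with one customer and no links, and amplify $I$ times. By Lemma B.2, the expected optimal accepted fraction is at least $1/2$ if $\mathrm{val}\ge c$. It is at most $(1-\sigma)^I+O(1/d)=O(1/d)$ if $\mathrm{val}\le c-4\gamma$. The implied constants depend only on $k$ and $\gamma$.

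There are at most $(7md^2)^I$ customers, and the lengths of their types and labels depend only on $d$. For fixed $d$, the construction therefore takes polynomial time and $\Lambda$ is bounded. Each customer has $O(Iw\,dBD)=O(d^2\log^5d)$ links. For large $L$, we can thus take $d=\Omega(\sqrt L/(\log L)^{5/2})$ while keeping every route within $L$ resources.

A policy with the stated guarantee earns at least $(\log L)^3/(2\sqrt L)$ per customer in the first case, and $O((\log L)^{5/2}/\sqrt L)$ in the second. For large fixed $L$, these quantities differ by a positive constant. Simulating the policy on independently drawn instances distinguishes the two cases in randomized polynomial time with an NP oracle. Hence $\mathsf{PSPACE}\subseteq\mathsf{BPP}^{\mathsf{NP}}$. ∎
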